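\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cO}{{\mathcal O}}

\begin{document}

\begin{center}
{\LARGE An elementary complexity analysis of three\\[0.2cm] soft rectangle packing problems}

\vspace*{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract.} A rectangle is to be cut into horizontal layers, and the layers into $n$ rectangles of prescribed areas. Bui, Vidal and H\`a proved that the total perimeter can be minimized in $\cO(n\log n)$ time, or $\cO(n)$ for sorted areas, whereas minimizing the largest perimeter or the largest aspect ratio is NP-hard. We give a simpler proof of this classification. The matrix-searching algorithm behind the first result is replaced by a single loop that advances two counters fewer than $3n$ times. The two hardness reductions are replaced by one, which also shows that both problems are strongly NP-hard, a question that those authors left open.

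\vspace*{0.2cm}
\noindent
\textbf{Keywords.} Soft rectangles, two-stage guillotine cuts, dynamic programming, strong NP-hardness.

\section{Introduction}

We are given a rectangle of length $L_1$ and height $L_2$, together with positive areas $a_1,\dots,a_n$ that add up to $L_1L_2$. Horizontal cuts divide the rectangle into layers, and vertical cuts divide the layers into $n$ rectangles having these areas. The only decision is which rectangles share a layer, so a solution is a partition $\{S_1,\dots,S_m\}$ of $\{1,\dots,n\}$, with $m$ unrestricted. Writing $a(S)=\sum_{i\in S}a_i$, a layer $S$ has height $w(S)=a(S)/L_1$, and its rectangle $i$ has length $a_i/w(S)$. The three problems minimize the total perimeter, the largest perimeter and the largest aspect ratio:
\begin{align*}
\textsc{Col-Peri-Sum:}\quad \Phi_1&=2\sum_{k=1}^m\bigl(L_1+|S_k|\,w(S_k)\bigr),\\
\textsc{Col-Peri-Max:}\quad \Phi_2&=2\max_k\max_{i\in S_k}\left(w(S_k)+\frac{a_i}{w(S_k)}\right),\\
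\textsc{Col-Aspect-Ratio:}\quad \Phi_3&=\max_k\max_{i\in S_k}\max\left(\frac{a_i}{w(S_k)^2},\frac{w(S_k)^2}{a_i}\right).
\end{align*}

The main result of \citet{BVH} is that \textsc{Col-Peri-Sum} is solvable in $\cO(n\log n)$ time, and in $\cO(n)$ time on sorted input, while the decision versions of the other two problems are NP-complete. As in their analysis, arithmetic operations and comparisons take unit time.

Our contribution is an elementary proof of all these statements. Theorem~\ref{th:sum} obtains both time bounds from a loop with no recursion, no binary search and no data structure other than arrays. Theorem~\ref{th:hard} treats the two hard problems with one instance, on which their thresholds accept exactly the same solutions. Apart from sorting and the rearrangement inequality, the classification uses only the NP-completeness of \textsc{2-Partition}. Applying the same reduction to \textsc{3-Partition} gives hardness in the strong sense.

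\section{Applications and related work}

\noindent\textbf{Soft rectangles in layers.}
\citet{BBRR} used layered partitions of a square to distribute matrix products among processors of unequal speeds. They minimized the total perimeter by dynamic programming over the sorted areas. \citet{BVH}, motivated by the reallocation of farmland in Vietnam, observed that the cost of a layer satisfies the quadrangle inequality. We keep both of these ingredients and reprove what we need of them. We also keep their device for \textsc{Col-Peri-Max}, in which a tight perimeter bound forces a largest rectangle to be a square. For \textsc{Col-Aspect-Ratio} they use a second construction, with very large and very small auxiliary rectangles and a case analysis, which we dispense with. Without the layer constraint, minimizing the largest aspect ratio was already known to be strongly NP-hard \citep{BSW}.

\medskip
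\noindent\textbf{Partitioning a sequence.}
The quadrangle inequality makes \textsc{Col-Peri-Sum} a concave least-weight subsequence problem. \citet{HL} solve such problems in $\cO(n\log n)$ time, and in linear time under an additional condition on the weights. The linear bound of \citet{BVH} comes from the algorithm of \citet{Wilber}, which repeatedly calls the recursive matrix search of \citet{SMAWK} and repairs the calls made with incorrect tentative values. Other linear-time methods based on matrix searching are due to \citet{Klawe} and \citet{GP}.

The cost $|S|\,a(S)$ also arises in broadcast scheduling, where the number of groups is prescribed. There, \citet{Ardizzoni} obtain linear time on sorted data for at most four groups, and \citet{ADP} use matrix searching for the general case. Our loop is a staircase walk in the manner of the classical saddleback search \citep{Gries}. The step that we have not found in earlier work is the choice of coordinates, suggested by Lemma~\ref{lem:D}, that makes such a walk possible here.

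\section{COL-PERI-SUM can be solved in one sweep after sorting}

Assume that $a_1\le\dots\le a_n$. We first write the problem as a dynamic program, and then show that a monotone walk meets every transition that matters.

Give a layer $S$ the cost $c(S)=L_1^2+|S|\,a(S)$, so that $\Phi_1=\frac{2}{L_1}\sum_k c(S_k)$. An empty layer costs $L_1^2>0$, so allowing empty layers never improves a solution. Adding a rectangle $k\notin S$ costs
\begin{equation}\label{eq:add}
c(S\cup\{k\})-c(S)=a_k+\sum_{y\in S}(a_y+a_k).
\end{equation}

Fix the cardinalities $s_1\ge\dots\ge s_m$ of the layers. Up to the constant $mL_1^2$, the total cost is the sum of the areas, each multiplied by the cardinality of its layer. By the rearrangement inequality, it is least when smaller areas receive larger multipliers: the first $s_1$ rectangles form one layer, the next $s_2$ form another, and so on. We may therefore restrict the layers to intervals $(i,j]=\{i+1,\dots,j\}$.

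Write $c(i,j)$ for the cost of $(i,j]$, and $F(j)$ for the least cost of a partition of $(0,j]$ into intervals. Then
\[
F(0)=0,\qquad F(j)=\min_{0\le i<j}\bigl(F(i)+c(i,j)\bigr).
\]
An index $i$ that attains this minimum is called an \emph{optimal cut} for $j$.

\begin{lemma}\label{lem:cut}
If $h$ is an optimal cut for $i$, $H$ is an optimal cut for $I$, and $i<I$, then $h\le H$.
\end{lemma}

\begin{proof}
Otherwise $H<h<i<I$. Adding the inequalities $F(h)+c(h,i)\le F(H)+c(H,i)$ and $F(H)+c(H,I)\le F(h)+c(h,I)$ gives
\[
c(H,I)-c(H,i)\le c(h,I)-c(h,i).
\]
But by \eqref{eq:add}, adding $i+1,\dots,I$ to $(H,i]$ costs strictly more than adding them to its proper subset $(h,i]$.
\end{proof}

The walk is steered by the effect of moving one rectangle across a cut.

\begin{definition}[\emph{Transfer cost}]
For $0\le h<k\le j\le n$, let $D(h,k,j)$ be the change in total cost when rectangle $k$ leaves the layer $(h,k]$ and joins the layer $(k,j]$. By \eqref{eq:add},
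\begin{equation}\label{eq:D}
D(h,k,j)=\sum_{k<y\le j}(a_y+a_k)-\sum_{h<y<k}(a_y+a_k).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:D}
Whenever the terms are defined:
\begin{enumerate}[nosep,label=(\alph*)]
\item $D(h,k,j)<D(h,k,j+1)$;
\item $D(h+1,k,j-1)\le D(h,k,j)$;
\item if $D(h,k,j)<0$, then $D(h,k+1,j)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the first sum of \eqref{eq:D} gains a positive term. In (b), each sum loses one term, and $D$ changes by $a_{h+1}-a_j\le0$. For (c), let $r=j-k$ and $\ell=k-1-h$ be the numbers of terms in the two sums. Every term of the first sum is at least as large as every term of the second, so $D(h,k,j)<0$ forces $r<\ell$. Hence
\[
D(h,k+1,j)-D(h,k,j)=(r-\ell)(a_{k+1}-a_k)-a_k-3a_{k+1}<0.\qedhere
\]
\end{proof}

Part (b) compares triples with the same value of $h+j$. This suggests indexing two successive layers $(h,i]$, $(i,j]$ by their common cut $i$ and the sum $u=h+j$ of their outer ends. Algorithm~\ref{alg} does so, and it never decreases $i$ or $u$, although $j$ may go back and forth. It stores in $f(j)$ the best cost found for $(0,j]$, and in $p(j)$ the corresponding last cut.

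\begin{algorithm}[htbp]
\caption{\textsc{Col-Peri-Sum} for $a_1\le\dots\le a_n$}\label{alg}
\begin{algorithmic}[1]
\STATE $f(0)\gets0$; \ $f(j)\gets c(0,j)$ and $p(j)\gets0$ for $j=1,\dots,n$; \ $(i,u)\gets(1,2)$
\WHILE{$i<n$}
\STATE $h\gets p(i)$; \ $j\gets u-h$
\STATE \textbf{if} $i<j\le n$ and $f(i)+c(i,j)<f(j)$ \textbf{then} $\bigl(f(j),p(j)\bigr)\gets\bigl(f(i)+c(i,j),\,i\bigr)$
\STATE \textbf{if} $j\le i$ or \bigl($i<j<n$ and $D(h,i+1,j)<0$\bigr) \textbf{then} $u\gets u+1$ \textbf{else} $i\gets i+1$
\ENDWHILE
\STATE \textbf{return} the layers delimited by $n,\ p(n),\ p(p(n)),\ \dots,\ 0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sum}
Algorithm~\ref{alg} returns an optimal solution after fewer than $3n$ iterations. Consequently, \textsc{Col-Peri-Sum} takes $\cO(n)$ time if the areas are sorted in either order, and $\cO(n\log n)$ time otherwise.
\end{theorem}

\begin{proof}
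Each iteration increases $i$ or $u$ by one, and $u$ increases only when $j<n$, in which case $u=h+j<2n$. There are thus fewer than $3n$ iterations. Each takes constant time once the prefix sums of the areas have been computed.

Line~4 only changes entries with index greater than $i$. Hence $f(i)$ and $p(i)$ have their final values when the first counter equals $i$, and $f(j)=f(p(j))+c(p(j),j)\ge F(j)$ holds throughout for all $j\ge1$. We prove by induction on $J$ that the final value of $f(J)$ is $F(J)$. The preceding identity then makes $p(J)$ an optimal cut for $J$, and the theorem follows.

Let $I$ be an optimal cut for $J\ge1$. If $I=0$, Line~1 already sets $f(J)=F(J)$. Otherwise let $H=p(I)$, which by induction is an optimal cut for $I$. Some optimal partition of $(0,J]$ then ends with the layers $(H,I]$ and $(I,J]$. Moving rectangle $I$ or rectangle $I+1$ across the cut between them cannot lower the cost, so
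\begin{equation}\label{eq:local}
D(H,I,J)\ \ge\ 0\ \ge\ D(H,I+1,J).
\end{equation}
Put $U=H+J$. The pair $(i,u)$ starts in the box $\{i\le I,\ u\le U\}$ and ends outside it, since $I<n$. We check that it can leave only from the corner $(I,U)$.
\begin{itemize}[leftmargin=0.2in]
\item Suppose that $i=I$ and $u<U$. Then $h=H$ and $j<J\le n$. Either $j\le I$, or Lemma~\ref{lem:D}(a) and \eqref{eq:local} give $D(H,I+1,j)<0$. In both cases $u$ increases, and the pair stays in the box.
\item Suppose that $i<I$ and $u=U$. By induction and Lemma~\ref{lem:cut}, $h\le H$, so $j=J+(H-h)\ge J>i$. If $u$ increased, we would have $j<n$ and $D(h,i+1,j)<0$. Repeated use of Lemma~\ref{lem:D}(c) would give $D(h,I,j)<0$, and $H-h$ uses of Lemma~\ref{lem:D}(b) would give $D(H,I,J)<0$, contrary to \eqref{eq:local}. So $i$ increases, and the pair stays in the box.
\end{itemize}
Some iteration therefore has $(i,u)=(I,U)$. In that iteration $j=J$, and Line~4 ensures that $f(J)\le F(I)+c(I,J)=F(J)$.
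\end{proof}

\section{NP-hardness results}

We turn to the two min-max objectives. The decision problems \textsc{Col-Peri-Max-$\Phi$} and \textsc{Col-Aspect-Ratio-$\Phi$} ask, for rational data, whether some solution satisfies $\Phi_2\le\Phi$ or $\Phi_3\le\Phi$, respectively. Both lie in NP, with the partition as a certificate.

We reduce from \textsc{Multiway-Partition}: given positive integers $m$ and $B$ and a list of integers from $\{1,\dots,B\}$ with sum $mB$, can the list be split into $m$ groups of sum $B$? The case $m=2$ is \textsc{2-Partition}, which is NP-complete. The case of $3m$ integers strictly between $B/4$ and $B/2$ is \textsc{3-Partition}, which is NP-complete even when $B$ is bounded by a polynomial in $m$ \citep{GJ}.

The idea is to make all the areas nearly equal, by the familiar trick of appending zeros and adding a large constant to every number. A bound on the aspect ratio then limits the number of layers, while the many smallest rectangles limit their heights.

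\begin{theorem}\label{th:hard}
\textsc{Col-Peri-Max-$\Phi$} and \textsc{Col-Aspect-Ratio-$\Phi$} are NP-complete, even in the strong sense.
\end{theorem}

\begin{proof}
Append to the list $m$ \emph{markers} of value $2B$, and let $q$ be its new length. Then append zeros to obtain a list $z_1,\dots,z_n$ of length $n=m(q+1)$ and sum $3mB$. With $K=4mB$ and $M=K+2B$, take
\begin{itemize}[nosep,leftmargin=0.2in]
\item[--] the dimensions $L_1=(q+1)K+3B$ and $L_2=mM$;
\item[--] the areas $a_i=M(K+z_i)$, whose sum is $L_1L_2$;
\item[--] the thresholds $4M$ for $\Phi_2$ and $M/K$ for $\Phi_3$.
\end{itemize}
Since $m\le q$, we have $n\le q(q+1)$, and all these integers are bounded by a polynomial in $q$ and $B$.

Writing $z(S)=\sum_{i\in S}z_i$, a layer $S$ has height
\begin{equation}\label{eq:height}
w(S)=M\cdot\frac{|S|\,K+z(S)}{(q+1)K+3B},\qquad\text{where } 0\le z(S)<K.
\end{equation}
Thus $w(S)=M$ if and only if $|S|=q+1$ and $z(S)=3B$. Such a layer holds at most one marker.

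Call a solution \emph{regular} if it consists of $m$ layers of height $M$. In a regular solution, each layer holds exactly one marker, so its original integers add up to $B$. Conversely, $m$ groups of sum $B$ give a regular solution once each receives a marker and enough zeros to have $q+1$ members. It remains to show that each threshold is met by the regular solutions and by no others.

In a regular solution, rectangle $i$ has height $M$ and length $K+z_i\in[K,M]$. Hence $\Phi_2\le4M$ and $\Phi_3\le M/K$.

Suppose that $\Phi_2\le4M$. Each marker has area $M^2$ and perimeter at most $4M$, so it is a square of side $M$. The markers therefore occupy $m$ distinct layers of height $M$. These fill the region, and the solution is regular.

Suppose that $\Phi_3\le M/K$. For every rectangle $i$ of a layer $S$, this means that
\[
K(K+z_i)\ \le\ w(S)^2\ \le\ M^2\,\frac{K+z_i}{K}.
\]
By the left inequality, every layer has height at least $K$. Since $(m+1)K>mM$, there are at most $m$ layers. Moreover, every layer has height at most $M$: this follows from the right inequality if the layer contains a zero, and otherwise from \eqref{eq:height}, since then $|S|\le q$. The heights add up to $mM$, so the solution is regular.
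\end{proof}

\section{Conclusions}

The classification of \citet{BVH} follows from two short arguments. For \textsc{Col-Peri-Sum}, an optimal cut cannot be improved by transferring one rectangle, and this condition steers a monotone walk through all the transitions that are needed. For \textsc{Col-Peri-Max} and \textsc{Col-Aspect-Ratio}, one instance with nearly equal areas forces layers of equal height under either objective, and shows that both problems are strongly NP-hard.

The walk depends on the order of the areas and on the form of the cost, through Lemma~\ref{lem:D}. It is not a replacement for matrix searching on arbitrary concave weights, and it would be interesting to know which other grouping costs on sorted data admit a similar treatment.

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(1987)]{SMAWK}
A.~Aggarwal, M.~M. Klawe, S.~Moran, P.~Shor, R.~Wilber. 1987. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2, 195--208.

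\bibitem[Ardizzoni et~al.(2005)]{Ardizzoni}
E.~Ardizzoni, A.~A. Bertossi, M.~C. Pinotti, S.~Ramaprasad, R.~Rizzi, M.~V.~S. Shashanka. 2005. Optimal skewed data allocation on multiple channels with flat broadcast per channel. \emph{IEEE Transactions on Computers} 54, 558--572.

\bibitem[Audrito et~al.(2016)]{ADP}
G.~Audrito, D.~Diodati, C.~M. Pinotti. 2016. Optimal skewed allocation on multiple channels for broadcast in smart cities. \emph{IEEE International Conference on Smart Computing}.

\bibitem[Beaumont et~al.(2002)]{BBRR}
O.~Beaumont, V.~Boudet, F.~Rastello, Y.~Robert. 2002. Partitioning a square into rectangles: NP-completeness and approximation algorithms. \emph{Algorithmica} 34, 217--239.

\bibitem[Bui et~al.(2018)]{BVH}
Q.~T. Bui, T.~Vidal, M.~H. H\`a. 2018. On three soft rectangle packing problems with guillotine constraints. arXiv:1805.03631.

\bibitem[de~Berg et~al.(2014)]{BSW}
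M.~de~Berg, B.~Speckmann, V.~van~der Weele. 2014. Treemaps with bounded aspect ratio. \emph{Computational Geometry} 47, 683--693.

\bibitem[Galil and Park(1990)]{GP}
Z.~Galil, K.~Park. 1990. A linear-time algorithm for concave one-dimensional dynamic programming. \emph{Information Processing Letters} 33, 309--311.

\bibitem[Garey and Johnson(1979)]{GJ}
M.~R. Garey, D.~S. Johnson. 1979. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W.~H. Freeman.

\bibitem[Gries(1981)]{Gries}
D.~Gries. 1981. \emph{The Science of Programming}. Springer.

\bibitem[Hirschberg and Larmore(1987)]{HL}
D.~S. Hirschberg, L.~L. Larmore. 1987. The least weight subsequence problem. \emph{SIAM Journal on Computing} 16, 628--638.

\bibitem[Klawe(1989)]{Klawe}
M.~M. Klawe. 1989. A simple linear time algorithm for concave one-dimensional dynamic programming. Technical Report 89-16, University of British Columbia.

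\bibitem[Wilber(1988)]{Wilber}
R.~Wilber. 1988. The concave least-weight subsequence problem revisited. \emph{Journal of Algorithms} 9, 418--425.

\end{thebibliography}

\end{document}
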